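\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}

\title{Deep Discrete Encoders Without Pure Children:\\ Strict Identifiability for Fully Connected Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Discrete Encoders (DDEs) are generative models with several layers of binary latent variables. Lee and Gu proved that a DDE is strictly identifiable if every latent variable has two pure children and the other children separate all latent configurations. We remove both requirements. It suffices that each latent variable has two children whose cross-loadings sum to at most one third of the main loading, and one further child of any kind. The constant does not depend on the width, the depth or the size of the coefficients, and the network may be fully connected. For every ratio $\kappa<1$ in place of one third, a number of children depending only on $\kappa$ suffices. This threshold is sharp, since no number suffices at $\kappa=1$. With no dominance at all, a layer of width $K$ is still identifiable if its coefficient matrix contains $2K^2+1$ disjoint nonsingular submatrices. None of these results has an exceptional set of parameters.
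\end{abstract}

\section{Introduction}

The latent layers of a generative model can be interpreted only if the distribution of the data determines them. \citet{LG} studied this question for Deep Discrete Encoders (DDEs), in which binary latent layers are linked by logistic regressions and the observed layer may have any response type. Their main theorem gives \emph{strict} identifiability, that is, uniqueness at every parameter value satisfying stated conditions. It requires two \emph{pure} children per latent variable, a pure child being one with a single parent. It also requires a separation condition for all pairs of latent configurations.

Purity is an exact zero constraint, so an arbitrarily small cross-loading voids the guarantee. The usual remedy is \emph{generic} identifiability, which allows dense graphs but excludes a null set of parameters. That does not say whether a particular network is identifiable. This paper proves strict identifiability under explicit conditions that do not force any coefficient to vanish.

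\begin{theorem*}[Informal version of Theorems \ref{thm:dom} and \ref{thm:rank}]
A DDE with Bernoulli, Poisson, Normal or Lognormal responses is strictly identifiable if each latent variable has two children in which its coefficient is at least three times the others combined, and one further child. The factor three can be replaced by any factor above one, using a number of children that depends only on that factor. Alternatively, a rank condition on polynomially many children suffices.
\end{theorem*}

Theorem \ref{thm:dom} contains the main theorem of \citet{LG}, for all their response families and with the same minimal layer sizes. It is stronger even when pure children are present, because the separation condition is replaced by the existence of a third child.

The main difficulty is to show that $2^K$ product distributions stay linearly independent when each of their $K$ factors is perturbed by a fixed relative amount. Errors multiply across the factors, so a direct norm estimate deteriorates as $K$ grows. We instead realize the distributions as joint eigenvectors of $K$ matrices, and follow these matrices as the cross-loadings are switched on. They obey a differential equation with an a priori bound that does not involve $K$.

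\medskip
\noindent\textbf{Organization.}
Section \ref{sec:model} recalls the model. Section \ref{sec:theory} states the results and compares them with earlier work. Section \ref{sec:disc} lists what remains open. The Supplement gives the proofs.

\section{Deep Discrete Encoders}\label{sec:model}

\noindent\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$ and $e_k$ for the $k$th unit vector. The symbol $\otimes$ denotes both product measures and Kronecker products. Logarithms are natural.

\subsection{Model Definition}

A DDE has latent layers $A^{(d)}\in\{0,1\}^{K^{(d)}}$, $d\in[D]$, with $K^{(d)}\ge1$, and an observed layer $Y=(Y_1,\dots,Y_J)$. Put $A^{(0)}=Y$ and $K^{(0)}=J$. The top variables $A^{(D)}_k$ are independent Bernoulli$(p_k)$. Given the layers $d,\dots,D$, the variables of layer $d-1$ are independent, and the law of the $j$th depends only on
\[
\eta^{(d)}_j=\beta^{(d)}_{j,0}+\sum_{k=1}^{K^{(d)}}\beta^{(d)}_{j,k}A^{(d)}_k .
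\]
For $d\ge2$ this variable is Bernoulli with log-odds $\eta_j^{(d)}$. For $d=1$ it has law $Q_j(\eta_j^{(1)},\gamma_j)$, where $Q_j$ is a known family and $\gamma_j$ is an unknown dispersion parameter, if there is one.

Let $B^{(d)}$ be the $K^{(d-1)}\times K^{(d)}$ matrix of slopes, without the intercepts. Variable $j$ is a \emph{child} of $A_k^{(d)}$ if $\beta^{(d)}_{j,k}\ne0$, so the slopes determine the graph. As in \citet{LG}, all models are subject to the following.

\begin{assumption}\label{ass}
(a) Every $p_k$ lies in $(0,1)$. (b) Every map $(\eta,\gamma)\mapsto Q_j(\eta,\gamma)$ is injective.
\end{assumption}

By (a), every configuration of every latent layer has positive probability.

\subsection{Canonical Response Families}

Call a variable \emph{canonical} if, at its true dispersion, its family satisfies
\begin{equation}\label{eq:canon}
\frac{dQ_j(\eta,\gamma_j)}{dQ_j(0,\gamma_j)}(y)=\exp\{\eta\,T_j(y)-\psi_j(\eta)\}
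\end{equation}
for some real functions $T_j$ and $\psi_j$. Every latent variable below the top layer is canonical. So are the Bernoulli, Poisson, Normal and Lognormal responses with the links used by \citet{LG}.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Identifiability From Dominant Children}

Permuting the variables of a latent layer leaves the law of $Y$ unchanged. So does a \emph{flip} $A_k^{(d)}\mapsto1-A_k^{(d)}$, with the corresponding change of parameters.

\begin{definition}[Strict identifiability]
Two DDEs are equivalent if they differ by permutations and flips. A DDE is strictly identifiable if every DDE with the same widths and the same law of $Y$ is equivalent to it.
\end{definition}

The competing model may have any graph. \citet{LG} normalize all column sums of all $B^{(d)}$ to be positive. Two equivalent models with this normalization differ by permutations alone, since a flip in the lowest layer containing one would negate a column sum. Our definition therefore agrees with theirs.

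\begin{definition}[Dominant child]
Let $\kappa\ge0$. A child $j$ of $A_k^{(d)}$ is $\kappa$-dominant if it is pure, or if it is canonical and
\begin{equation}\label{eq:dom}
\sum_{l\in[K^{(d)}]\setminus\{k\}}|\beta^{(d)}_{j,l}|\le\kappa\,|\beta^{(d)}_{j,k}| .
\end{equation}
\end{definition}

For $\kappa<1$, a variable is a $\kappa$-dominant child of at most one parent. Define
\[
t(\kappa)=1\quad\text{for }0\le\kappa\le\tfrac13,\qquad
t(\kappa)=\Big\lceil\frac1{1-\kappa}\log\frac9{1-\kappa}\Big\rceil\quad\text{for }\tfrac13<\kappa<1 .
\]
To compare architectures, pad the width sequence $(K^{(1)},\dots,K^{(D)})$ with zeros and use the lexicographic order.

\begin{theorem}[Identifiability from dominant children]\label{thm:dom}
Suppose that every layer $d\in[D]$ of a DDE satisfies the following for some $\kappa\in[0,1)$.
\begin{enumerate}
\item[A$'$.] For each $A_k^{(d)}$, one can designate $2t(\kappa)$ of its children that are $\kappa$-dominant.
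\item[B$'$.] Each $A_k^{(d)}$ has a child outside the set of all designated children.
\end{enumerate}
Then the DDE is strictly identifiable. More generally, it is equivalent to every DDE that has the same law of $Y$ and a width sequence no larger than its own.
\end{theorem}

In particular, if two DDEs satisfy the conditions and have the same law, then their depths and widths agree.

Theorem 1 of \citet{LG} assumes their condition A, which is A$'$ with $\kappa=0$. It also assumes their condition B: for all $\alpha\neq\alpha'$ in $\{0,1\}^{K^{(d)}}$, the vector $B^{(d)}(\alpha-\alpha')$ is nonzero in some undesignated row. Condition B$'$ asks this only when $\alpha-\alpha'=e_k$. Hence Theorem \ref{thm:dom} weakens both hypotheses.

\begin{example}[A fully connected network]
For $K\ge2$, consider the $(2K+1)\times K$ matrix
\[
B=\begin{pmatrix}C_1\\ C_2\\ 1\ \cdots\ 1\end{pmatrix},
\]
where $C_1,C_2$ have diagonal entries $3$ and off-diagonal entries $\pm1/(K-1)$ with arbitrary signs. It has no zero entry, and its last row does not separate $e_1$ from $e_2$. Yet it satisfies A$'$ and B$'$ with $\kappa=1/3$, and still does after its rows are rescaled by arbitrary nonzero numbers. With canonical responses, any stack of such layers is strictly identifiable, for all intercepts and all $p_k$.
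\end{example}

The range $\kappa<1$ cannot be enlarged, and B$'$ cannot be dropped.

\begin{proposition}[Sharpness]\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every $n$, there is a two-latent-layer Bernoulli DDE that is not strictly identifiable, although its latent variables have disjoint sets of $n$ designated $1$-dominant children and B$'$ holds.
\item[(b)] Suppose that the top layer has Bernoulli children with logistic link and satisfies A$'$ with $\kappa=0$. If it violates B$'$, the DDE is not strictly identifiable.
\end{enumerate}
\end{proposition}

Part (b) is the familiar failure of a latent class model with two items; compare Proposition 3 of \citet{Gu}. Together with Theorem \ref{thm:dom}, it shows that B$'$ is necessary and sufficient for one-latent-layer Bernoulli DDEs satisfying condition A.

\subsection{Identifiability From a Rank Condition}

At $\kappa=1$, two columns of the slope matrix may coincide, which is the source of Proposition \ref{prop:sharp}(a). Our second theorem replaces dominance by linear independence. It resembles the condition of \citet{AR} for linear factor analysis, and it places no restriction on signs, magnitudes or condition numbers.

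\begin{theorem}[Identifiability from a rank condition]\label{thm:rank}
The conclusions of Theorem \ref{thm:dom} remain true if, in any of the layers, A$'$ and B$'$ are replaced by the following condition, where $K=K^{(d)}$.
\begin{enumerate}
\item[R.] There are $2K^2+1$ disjoint sets of $K$ canonical variables in layer $d-1$, each of which indexes a nonsingular $K\times K$ submatrix of $B^{(d)}$.
\end{enumerate}
\end{theorem}

For instance, with canonical children, R holds for every matrix with at least $2K^3+K$ rows and no vanishing $K\times K$ minor.

We now compare these results with the literature. The strict results of \citet{GD}, \citet{LG} and \citet{FG} for multilayer models all use at least two pure children per latent variable. For one latent layer, \citet{Cul} weakens purity to dyad-completeness. \citet{LG2} weaken it to a double triangular graph, with subset and nondegeneracy conditions. These two papers allow more general conditional distributions than a DDE, but still rely on zero patterns. Remark \ref{rem:tri} shows that our argument also covers double triangular DDEs. Theorem 2 of \citet{LG} and Theorem 1 of \citet{ZWG} allow graphs with no pure child, but hold generically in the sense of \citet{AMR}. Checking the rank hypotheses of \citet{Kru} at a given dense parameter involves matrices with $2^K$ columns. To our knowledge, A$'$ and R are the first conditions on the slopes that guarantee those hypotheses without zeros and with linearly or polynomially many children.

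Several ingredients of the proofs are borrowed. The layerwise induction is that of \citet{LG}, and the simultaneous diagonalization is classical \citep{LRA}. Lemma \ref{lem:circuit} is a version for measures of a consequence of the splitting theorem of \citet{LP}. Following operators along a deformation is familiar from quasi-adiabatic continuation \citep{HW}, and norms with a shrinking radius come from the abstract Cauchy--Kovalevskaya theorem \citep{Nir}. The products used for $\kappa>1/3$ are modeled on \citet{New}. The proof of Theorem \ref{thm:rank} adapts the zero estimates of \citet{MW} and \citet{Phi}.

\section{Discussion}\label{sec:disc}

Strict identifiability of DDEs does not depend on exact sparsity. It persists under cross-loadings of a fixed relative size, however wide or deep the network is.

Three questions remain open. First, the threshold $\kappa=1$ is sharp when the number of children may depend on $\kappa$, but we do not know whether two dominant children suffice for all $\kappa<1$. Remark \ref{rem:strong} shows that they do when the main loadings are large. Second, we do not claim that the number $2K^2+1$ in condition R is optimal. Third, our conditions, like those of \citet{LG}, require $K^{(d-1)}\ge2K^{(d)}+1$. They say nothing about layers that shrink more slowly.

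\begin{thebibliography}{99}
\bibitem[Allman et al.(2009)]{AMR} Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\bibitem[Anderson and Rubin(1956)]{AR} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
\bibitem[Bombieri and Gubler(2006)]{BG} Bombieri, E. and Gubler, W. (2006). \emph{Heights in Diophantine Geometry}. Cambridge University Press.
\bibitem[Culpepper(2023)]{Cul} Culpepper, S. A. (2023). A note on weaker conditions for identifying restricted latent class models for binary responses. \emph{Psychometrika} 88, 158--174.
\bibitem[Feldman and Gu(2026)]{FG} Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.
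\bibitem[Fulton(1998)]{Ful} Fulton, W. (1998). \emph{Intersection Theory}, 2nd ed. Springer.
\bibitem[Gu(2025)]{Gu} Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.
\bibitem[Gu and Dunson(2023)]{GD} Gu, Y. and Dunson, D. B. (2023). Bayesian pyramids: identifiable multilayer discrete latent structure models for discrete data. \emph{J. R. Stat. Soc. B} 85, 399--426.
\bibitem[Hastings and Wen(2005)]{HW} Hastings, M. B. and Wen, X.-G. (2005). Quasiadiabatic continuation of quantum states. \emph{Phys. Rev. B} 72, 045141.
\bibitem[Kruskal(1977)]{Kru} Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. \emph{Linear Algebra Appl.} 18, 95--138.
\bibitem[Lee and Gu(2025a)]{LG} Lee, S. and Gu, Y. (2025a). Deep Discrete Encoders: identifiable deep generative models for rich data with discrete latent layers. arXiv:2501.01414.
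\bibitem[Lee and Gu(2025b)]{LG2} Lee, S. and Gu, Y. (2025b). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
\bibitem[Leurgans et al.(1993)]{LRA} Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1064--1083.
\bibitem[Lovitz and Petrov(2023)]{LP} Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11, e27.
\bibitem[Masser and W\"ustholz(1981)]{MW} Masser, D. W. and W\"ustholz, G. (1981). Zero estimates on group varieties I. \emph{Invent. Math.} 64, 489--516.
\bibitem[Newman(1964)]{New} Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 11--14.
\bibitem[Nirenberg(1972)]{Nir} Nirenberg, L. (1972). An abstract form of the nonlinear Cauchy--Kowalewski theorem. \emph{J. Differential Geom.} 6, 561--576.
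\bibitem[Philippon(1986)]{Phi} Philippon, P. (1986). Lemmes de z\'eros dans les groupes alg\'ebriques commutatifs. \emph{Bull. Soc. Math. France} 114, 355--383.
\bibitem[Zhang et al.(2026)]{ZWG} Zhang, W., Wang, Y. and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theremark}{S.\arabic{remark}}
\begin{center}\Large Supplement\end{center}

\section{Proof of Theorems}

Section \ref{s:one} states three propositions about a single latent layer, and Section \ref{s:main} deduces the theorems from them. The remaining sections prove the propositions.

\subsection{Results for One Latent Layer}\label{s:one}

A \emph{one-layer model} has a latent vector in $\{0,1\}^K$ with an arbitrary positive law $\pi$, and responses generated as in Section \ref{sec:model}. Write $\beta_j$ for the $j$th row of its slope matrix $B$, and put
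\[
\eta_j(\alpha)=\beta_{j,0}+\beta_j\cdot\alpha,\qquad
P_I(\alpha)=\bigotimes_{j\in I}Q_j(\eta_j(\alpha),\gamma_j)\quad(I\subseteq[J]).
\]
The law of $Y$ is $\sum_\alpha\pi_\alpha P_{[J]}(\alpha)$. Call $I$ \emph{complete} if the $2^K$ measures $P_I(\alpha)$ are linearly independent.

\begin{proposition}\label{prop:dom}
Let $0\le\kappa<1$. A set consisting of $t(\kappa)$ $\kappa$-dominant children of each latent variable is complete.
\end{proposition}

\begin{proposition}\label{prop:rank}
A disjoint union of $K^2$ sets of canonical variables, each indexing a nonsingular $K\times K$ submatrix of $B$, is complete.
\end{proposition}

\begin{proposition}\label{prop:id}
Suppose that $[J]$ has a partition $I_1\cup I_2\cup I_3$ such that:
\begin{enumerate}
\item[(i)] $I_1$ and $I_2$ are complete;
\item[(ii)] no column of $B$ vanishes on $I_3$;
\item[(iii)] whenever $m\ge2$ columns of $B$, each multiplied by a sign, agree on $I_3$, there are at least $m$ rows in $I_1$ on which these signed columns are not all equal.
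\end{enumerate}
Then any one-layer model with $0\le\tilde K\le K$ latent variables and the same law of $Y$ has $\tilde K=K$, and differs from the given model only by a permutation and flips.
\end{proposition}

\subsection{Proof of Theorems \ref{thm:dom} and \ref{thm:rank}}\label{s:main}

\begin{proof}
We first verify (i)--(iii) in each layer. Under A$'$ and B$'$, divide the designated children of each latent variable equally between $I_1$ and $I_2$, and let $I_3$ be the rest. Proposition \ref{prop:dom} gives (i), and B$'$ is (ii). For (iii), choose a designated child in $I_1$ for each of the $m$ columns. These $m$ rows are distinct, and in each of them one of the $m$ entries is strictly largest in absolute value.

Under R, put $K^2$ of the given sets in each of $I_1$ and $I_2$. Proposition \ref{prop:rank} gives (i). The remaining rows have rank $K$, so (ii) holds and (iii) is vacuous.

Now take a competing DDE with the same law of $Y$ and a width sequence no larger. Suppose that $d\le D$, and that the two models have been aligned so that their first $d-1$ widths, the corresponding coefficients, and the law of $A^{(d-1)}$ agree. This holds for $d=1$. Then $\tilde K^{(d)}\le K^{(d)}$. Summing out the layers above $d$ turns each DDE into a one-layer model for $A^{(d-1)}$. If the competitor has depth $d-1$, its law is a product of Bernoulli laws, which is a one-layer model with $\tilde K=0$.

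Proposition \ref{prop:id} shows that $\tilde K^{(d)}=K^{(d)}$. It also shows that, after a permutation and flips in layer $d$ of the competitor, the slopes, the intercepts, any dispersions, and the law of $A^{(d)}$ agree. The competitor is still a DDE after these operations, so the induction continues. Once the first $D$ widths agree, the ordering forces the competitor to have depth $D$. Finally, the law of $A^{(D)}$ determines $p$.
\end{proof}

\begin{remark}[Triangular structures]\label{rem:tri}
Proposition \ref{prop:dom} extends to block triangular matrices. Split the latent variables into ordered groups. Allow the chosen children of a group to have arbitrary slopes on earlier groups and zero slopes on later groups, and require dominance only within the group. Completeness for the first group splits a linear relation into one relation for each configuration of that group. That configuration then changes only the intercepts of the other children, and induction applies.

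Condition B on $I_3$ implies (ii) and makes (iii) vacuous. So two such blocks and condition B may replace A$'$ and B$'$ in any layer. Groups of size one give the double triangular graphs of \citet{LG2}, for which a DDE thus needs no subset condition.
\end{remark}

\subsection{Proof of Proposition \ref{prop:dom}}

\subsubsection{Additional Notation and Two Lemmas}

The first lemma reduces canonical families to binary responses.

\begin{lemma}\label{lem:reduce}
If a set $I$ of canonical variables is not complete, then for some $\omega_j>0$ the $2^K$ vectors $\bigotimes_{j\in I}(1,e^{\omega_j\beta_j\cdot\alpha})$ are linearly dependent.
\end{lemma}

\begin{proof}
Let $\sum_\alpha\mu_\alpha P_I(\alpha)=0$ with $\mu\ne0$. By \eqref{eq:canon},
\[
\sum_\alpha\mu_\alpha\prod_{j\in I}\exp\{\eta_j(\alpha)T_j(y_j)-\psi_j(\eta_j(\alpha))\}=0
\]
almost surely under $\bigotimes_jQ_j(0,\gamma_j)$. Draw all $y_j^0,y_j^1\sim Q_j(0,\gamma_j)$ independently. Almost surely, the identity holds at all $2^{|I|}$ points with $y_j\in\{y_j^0,y_j^1\}$. By Assumption \ref{ass}(b), no $T_j$ is almost surely constant. So with positive probability $\omega_j:=T_j(y_j^1)-T_j(y_j^0)>0$ for all $j$. For such a draw, these identities form the required relation, after absorbing positive factors that depend only on $\alpha$ or only on the point.
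\end{proof}

Write a function on $\{\pm1\}^K$ as $f(s)=\sum_{S\subseteq[K]}\hat f(S)\prod_{l\in S}s_l$. For $u\ge1$, put
\[
\|f\|_u=\sum_S|\hat f(S)|\,u^{|S|}.
\]
This norm is submultiplicative and dominates the supremum norm. Hence, if $\chi$ is a power series with nonnegative coefficients that converges at $\|f\|_u$, then
\begin{equation}\label{eq:comp}
\|\chi\circ f\|_u\le\chi(\|f\|_u).
\end{equation}

For square matrices, $\|\cdot\|$ is the maximum absolute row sum. It is unchanged by taking Kronecker products with identity matrices. Given commuting matrices $N_1,\dots,N_K$, let $\ad_jX=N_jX-XN_j$. For $r\in[0,\infty)^K$ define, in multi-index notation,
\[
|X|_r=\sum_{m\in\mathbb Z_{\ge0}^K}\frac{r^m}{m!}\,\|\ad_1^{m_1}\cdots\ad_K^{m_K}X\| .
\]
The series converges for all $r$, and is locally Lipschitz in $(X,r)$. The $\ad_j$ are commuting derivations, so the Leibniz rule and termwise differentiation give
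\begin{equation}\label{eq:rules}
\|X\|\le|X|_r,\qquad|XX'|_r\le|X|_r|X'|_r,\qquad\frac{\partial}{\partial r_j}|X|_r=|\ad_jX|_r .
\end{equation}
The identity matrix has norm one.

\begin{lemma}[Deformation lemma]\label{lem:flow}
Let $N_1,\dots,N_K$ be commuting real matrices. Let matrices $Z_1,\dots,Z_K$ and nonzero vectors $v_s$, $s\in\{\pm1\}^K$, satisfy $Z_kv_s=s_kv_s$. Let $g_1,\dots,g_K$ be real functions on $\{\pm1\}^K$. Suppose that for some $u\ge1$ and $\rho\in(0,\infty)^K$,
\[
|Z_k|_\rho\le u\quad\text{and}\quad\|g_k\|_u\le\rho_k\qquad\text{for all }k .
\]
Then the $2^K$ vectors $\exp\big(\sum_jg_j(s)N_j\big)v_s$ are linearly independent.
\end{lemma}

\begin{proof}
For matrices $X=(X_1,\dots,X_K)$, let $g_j(X)=\sum_S\hat g_j(S)\prod_{l\in S}X_l$, with factors in increasing order of $l$. Consider the polynomial differential equation
\begin{equation}\label{eq:flow}
\frac{dX_k}{d\tau}=\sum_{j=1}^K(\ad_jX_k)\,g_j(X),\qquad X_k(0)=Z_k .
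\end{equation}
Let $[0,\tau^*)$ be its maximal forward interval of existence.

\emph{Step 1: the solution exists on $[0,1]$.}
Fix $\tau_1\le1$ with $\tau_1<\tau^*$. On $[0,\tau_1]$, put
\[
r(\tau)=(1-\tau)\rho,\qquad\varphi_k(\tau)=|X_k(\tau)|_{r(\tau)},\qquad\varphi=\max(u,\varphi_1,\dots,\varphi_K).
\]
These functions are Lipschitz, and $\varphi(0)=u$. By the triangle inequality and \eqref{eq:rules}, for almost every $\tau$,
\[
\varphi_k'\le\Big|\frac{dX_k}{d\tau}\Big|_r-\sum_j\rho_j|\ad_jX_k|_r
\le\sum_j|\ad_jX_k|_r\big(|g_j(X)|_r-\rho_j\big).
\]
Submultiplicativity gives $|g_j(X)|_r\le\|g_j\|_\varphi$. The right side is a polynomial in $\varphi$ whose value at $u$ is at most $\rho_j$. All quantities are bounded on $[0,\tau_1]$, so $\varphi_k'\le C(\varphi-u)$ for some constant $C\ge0$. Therefore $\varphi'\le C(\varphi-u)$ almost everywhere, and Gronwall's inequality gives $\varphi\equiv u$.

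Thus $\|X_k(\tau)\|\le u$ on $[0,1]\cap[0,\tau^*)$. A bounded solution can be continued, so $\tau^*>1$.

\emph{Step 2: the deformed vectors are joint eigenvectors.}
Fix $s$, and put
\[
w(\tau)=\exp\Big(\tau\sum_jg_j(s)N_j\Big)v_s,\qquad\varepsilon_k(\tau)=(X_k(\tau)-s_k)w(\tau).
\]
Note that $(X_k-s_k)N_jw=N_j\varepsilon_k-(\ad_jX_k)w$. With \eqref{eq:flow}, this gives
\[
\varepsilon_k'=\sum_j(\ad_jX_k)\big(g_j(X)-g_j(s)\big)w+\sum_jg_j(s)N_j\varepsilon_k .
\]
Each monomial of $g_j$ telescopes:
\[
(X_{l_1}\cdots X_{l_m}-s_{l_1}\cdots s_{l_m})w=\sum_{i=1}^m s_{l_{i+1}}\cdots s_{l_m}\,X_{l_1}\cdots X_{l_{i-1}}\,\varepsilon_{l_i}.
\]
So $(\varepsilon_1,\dots,\varepsilon_K)$ solves a homogeneous linear system with continuous coefficients. It vanishes at $\tau=0$, hence at $\tau=1$.

The $2^K$ nonzero vectors in the statement are therefore joint eigenvectors of the matrices $X_1(1),\dots,X_K(1)$, which do not depend on $s$. Their tuples of eigenvalues are distinct, so they are linearly independent.
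\end{proof}

\subsubsection{Proof of the Proposition}

\begin{proof}
\emph{Step 1: normal form.}
We may assume that all chosen children are canonical. Indeed, a pure child $Y_j$ has two conditional laws, which differ on some event $E$. Replace it by a binary variable with success probability $(1+\mathbf 1_E(Y_j))/3$. This is a pure child with logistic link, and any linear relation survives the replacement.

Inequality \eqref{eq:dom} is invariant under scaling of rows. So by Lemma \ref{lem:reduce}, it suffices to show that the vectors $\bigotimes_j(1,e^{\beta_j\cdot\alpha})$ are independent. Put $s_l=2\alpha_l-1$. Apply a fixed invertible map to each factor, and rescale each vector. The vectors become $\bigotimes_jw_j(s)$, where
\[
w_j(s)=\big(e^{\ell_j(s)/2},\,e^{-\ell_j(s)/2}\big),\qquad\ell_j(s)=\pm\tfrac12\beta_j\cdot s,
\]
and we may choose the sign for each $j$. For a chosen child $j$ of variable $k$, choose it so that
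\[
\ell_j(s)=\tfrac12b_js_k+\theta_j(s),\qquad b_j=|\beta_{j,k}|>0 .
\]
Here $\theta_j$ is a linear form, and \eqref{eq:dom} gives
\begin{equation}\label{eq:theta}
\|\theta_j\|_u\le u\kappa b_j/2 .
\end{equation}

\emph{Step 2: the case $\kappa\le1/3$.}
Index the chosen child of variable $k$ by $k$, and abbreviate $b=b_k$. On the $k$th factor $\R^2$, let $N=\frac12\diag(1,-1)$ and $v_{\pm1}=(e^{\pm b/4},e^{\mp b/4})$. Then $w_k(s)=\exp(\theta_k(s)N)v_{s_k}$.

Use $(v_1,v_{-1})$ as the basis of this factor, and let $Z=\diag(1,-1)$ in that basis. With $c=\coth(b/2)$ and $q=1/\sinh(b/2)$, direct calculation gives
\[
N=\frac12\begin{pmatrix}c&q\\-q&-c\end{pmatrix},\qquad
\ad Z=-q\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\ad^2Z=-q\begin{pmatrix}q&c\\-c&-q\end{pmatrix}.
\]
Since $N$ is diagonalizable with eigenvalues $\pm\frac12$, we have $\ad^3=\ad$. Let $N_k$ and $Z_k$ act as $N$ and $Z$ on factor $k$, and as the identity on the other factors. Take $\rho_k=b_k/2$. Summing the odd and even terms separately,
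\[
|Z_k|_\rho=1+q\sinh\frac b2+q(q+c)\Big(\cosh\frac b2-1\Big)
=2+\frac{\cosh^2(b/2)-1}{\sinh^2(b/2)}=3 .
\]
By \eqref{eq:theta}, $\|\theta_k\|_3\le3\kappa b_k/2\le\rho_k$. Lemma \ref{lem:flow}, with $u=3$, $g_k=\theta_k$ and $v_s=\bigotimes_kv_{s_k}$, proves independence.

\emph{Step 3: the case $1/3<\kappa<1$.}
Put $\delta=1-\kappa$, $\lambda=\sqrt\kappa$, $u=\kappa^{-1/4}$ and $t=t(\kappa)$. Let $C_k$ be the set of $t$ chosen children of variable $k$. Both numbers $\sinh(b_j/4\pm\ell_j/2)$ are linear functions of $w_j$. Hence a fixed linear map sends $\bigotimes_{j\in C_k}w_j(s)$ to
\begin{equation}\label{eq:pair}
\Big(\prod_{j\in C_k}\sinh\big(\tfrac{b_j}4+\tfrac{\ell_j(s)}2\big),\ \prod_{j\in C_k}\sinh\big(\tfrac{b_j}4-\tfrac{\ell_j(s)}2\big)\Big).
\end{equation}
It suffices to prove independence of the Kronecker products over $k$ of these pairs. Define
\[
\chi_j(x)=\frac{\sinh(x/2)}{\sinh((b_j-x)/2)},\qquad
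R_k(s)=\prod_{j\in C_k}\chi_j\big(-s_k\theta_j(s)\big).
\]
The pair \eqref{eq:pair} is a positive multiple of $(1,R_k(s))$ if $s_k=1$, and of $(R_k(s),1)$ if $s_k=-1$.

The expansion $\chi_j(x)=2\sinh(x/2)\sum_{n\ge0}e^{-(2n+1)(b_j-x)/2}$ shows that $\chi_j$ is a power series with nonnegative coefficients on $|x|<b_j$. By \eqref{eq:theta}, $\|s_k\theta_j\|_u\le u^2\kappa b_j/2=\lambda b_j/2$. So \eqref{eq:comp} gives
\begin{equation}\label{eq:chi}
\|\chi_j(-s_k\theta_j)\|_u\le\frac{\sinh(\lambda b_j/4)}{\sinh((2-\lambda)b_j/4)}\le\frac\lambda{2-\lambda}\le e^{-2(1-\lambda)}\le e^{-\delta}.
\end{equation}
Here we used that $\sinh(x)/x$ increases for $x>0$, and that $1-\lambda\ge\delta/2$. Take $\rho_k=\frac12\log u\ge\delta/8$. By the definition of $t$,
\[
\|R_k\|_u\le e^{-\delta t}\le\delta/9\le\tanh(\delta/8)\le\tanh\rho_k .
\]
Thus $g_k=\operatorname{artanh}R_k$ is well defined, and $\|g_k\|_u\le\rho_k$ by \eqref{eq:comp}.

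On the $k$th factor, now take $N=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Z=\diag(1,-1)$, $v_1=(1,0)$ and $v_{-1}=(0,1)$. The pair \eqref{eq:pair} is a positive multiple of $\exp(g_k(s)N)v_{s_k}$. Since $\ad^mZ=2^mN^mZ$, we have $|Z_k|_\rho=e^{2\rho_k}=u$. Lemma \ref{lem:flow} completes the proof.
\end{proof}

\begin{remark}[Large main loadings]\label{rem:strong}
For Bernoulli children with logistic link, Lemma \ref{lem:reduce} holds with $\omega_j=1$. The ratio of hyperbolic sines in \eqref{eq:chi} is also at most $e^{-(1-\lambda)b_j/2}\le e^{-\delta b_j/4}$. So a single $\kappa$-dominant child with $|\beta_{j,k}|\ge4t(\kappa)$ can serve as $C_k$. Two such children per latent variable then suffice in A$'$, for any $\kappa<1$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:rank}}

One nonsingular submatrix need not be complete. For the rows $(1,1)$ and $(1,-1)$, the product $(e^{\alpha_1+\alpha_2}-e)(e^{\alpha_1-\alpha_2}-1)$ vanishes on $\{0,1\}^2$. The proof for $K^2$ submatrices uses a counting lemma and two standard facts.

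\begin{lemma}\label{lem:sums}
A finite family of vectors in $\R^r$ that contains $L$ disjoint spanning subfamilies has at least $(L+1)^r$ distinct subset sums.
\end{lemma}

\begin{proof}
We first show by induction that any finite family has at least as many subset sums as linearly independent subfamilies. If all vectors are zero, both counts are one. Otherwise remove a vector $v\ne0$. On each line parallel to $v$ that contains a subset sum of the remaining family, adding $v$ to the furthest such sum gives a new sum. So the number of sums is at least that of the remaining family plus that of its image modulo $\R v$. The number of independent subfamilies satisfies the same recursion with equality.

Under the hypothesis, an independent $m$-tuple can be extended in at least $L(r-m)$ ways. Hence there are at least $L^m\binom rm$ independent subfamilies of size $m$. Sum over $m$.
\end{proof}

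Let $\mathbb T=(\mathbb C\setminus\{0\})^K$, a group under coordinatewise multiplication.
\begin{enumerate}
\item[(F1)] An algebraic subgroup $H$ of $\mathbb T$ equals $\{z:z^m=1\text{ for all }m\in\Lambda\}$ for a lattice $\Lambda\subseteq\mathbb Z^K$ of rank $K-\dim H$ \citep[Section 3.2]{BG}.
\item[(F2)] The common zero set in $\mathbb T$ of finitely many polynomials of degree at most $K$ has at most $K^r$ irreducible components of dimension $K-r$.
\end{enumerate}
Fact (F2) follows from B\'ezout's theorem \citep[Section 12.3]{Ful}. Impose the equations one at a time in $\mathbb C^K$. A component $W$ either survives, or is replaced by varieties of dimension $\dim W-1$ and total degree at most $K\deg W$. So $\sum_W\deg(W)K^{\dim W}$ never exceeds its initial value $K^K$.

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Suppose that the union $I$ is not complete. Apply Lemma \ref{lem:reduce} and absorb the $\omega_j$ into the rows, which preserves nonsingularity. We obtain a nonzero polynomial $F(z)=\sum_\alpha\mu_\alpha z^\alpha$, of degree at most $K$, such that
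\[
F\Big(\exp\sum_{j\in S}\beta_j\Big)=0\qquad\text{for all }S\subseteq I,
\]
where $\exp$ acts coordinatewise. Split $I$ into $K$ groups, each containing $K$ of the nonsingular submatrices. Let $\Sigma_i\subset\mathbb T$ consist of the exponentials of the subset sums of the rows in group $i$. Define
\[
\mathcal V_0=\{z\in\mathbb T:F(z)=0\},\qquad
\mathcal V_i=\{z\in\mathbb T:\sigma z\in\mathcal V_{i-1}\text{ for all }\sigma\in\Sigma_i\}.
\]
Each $\Sigma_i$ contains the identity, so $\mathcal V_0\supseteq\dots\supseteq\mathcal V_K$. The identity lies in $\mathcal V_K$. These $K+1$ sets thus have dimensions in $\{0,\dots,K-1\}$, and $\dim\mathcal V_i=\dim\mathcal V_{i-1}=K-r$ for some $i$ and some $r\ge1$.

Let $W$ be a component of $\mathcal V_i$ of this dimension. For every $\sigma\in\Sigma_i$, the translate $\sigma W$ lies in $\mathcal V_{i-1}$, and is a component of it by dimension. The set $\mathcal V_{i-1}$ is cut out by translates of $F$. By (F2), there are at most $K^r$ distinct sets $\sigma W$.

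The stabilizer $H=\{z:zW=W\}$ is an algebraic subgroup. One of its cosets lies in $W$, so $\dim H\le K-r$. By (F1), there are linearly independent $m_1,\dots,m_r\in\mathbb Z^K$ with $z^{m_l}=1$ on $H$. Let $\Phi(x)=(m_1\cdot x,\dots,m_r\cdot x)$, a linear map of $\R^K$ onto $\R^r$. If $x,x'$ are real and $\exp(x)W=\exp(x')W$, then $e^{m_l\cdot(x-x')}=1$ for all $l$, so $\Phi(x)=\Phi(x')$.

The vectors $\Phi(\beta_j)$, for $j$ in group $i$, contain $K$ disjoint spanning subfamilies. By Lemma \ref{lem:sums}, there are at least $(K+1)^r$ distinct sets $\sigma W$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:id}}

Without condition B, different configurations can have the same law on $I_3$, so Kruskal's theorem does not apply. We resolve these ties one level at a time, using the following lemma.

\begin{lemma}\label{lem:circuit}
Let $P_i=\bigotimes_{j=1}^mP_{i,j}$, $i\in[n]$, be product probability measures. Suppose that their space of linear relations is spanned by one vector $\mu$ with no zero entry. Then $P_{i,j}$ depends on $i$ for at most $n-2$ values of $j$.
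\end{lemma}

\begin{proof}
Let $\mathcal W_j\subseteq\R^n$ be the space of vectors $(\int f\,dP_{i,j})_i$, with $f$ bounded and measurable. It contains the constant vectors. Let $\mathcal U_0$ be the space of constant vectors, and let $\mathcal U_j$ be the span of the coordinatewise products of $\mathcal U_{j-1}$ and $\mathcal W_j$. These spaces increase. Since rectangles determine a signed measure, $\mathcal U_m=\mu^\perp$ has dimension $n-1$.

Suppose that $\mathcal U_j=\mathcal U_{j-1}$, and let $x\in\mathcal W_j$. Then $x\,\mathcal U_j\subseteq\mathcal U_j$, and hence $x\,\mathcal U_m\subseteq\mathcal U_m$. So $x\mu$ is a relation and must be a multiple of $\mu$, which makes $x$ constant. Therefore each $j$ for which $P_{i,j}$ depends on $i$ increases the dimension. The total increase is $n-2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Tildes refer to the competing model. Abbreviate $P_{I_a}$ to $P_a$.

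\emph{Step 1: simultaneous diagonalization.}
By (i), there are bounded functions $f_\alpha$ and $f'_\alpha$ with
\[
\int f_\alpha\,dP_1(\alpha')=\int f'_\alpha\,dP_2(\alpha')=\mathbf 1\{\alpha=\alpha'\}.
\]
Define $2^K\times2^{\tilde K}$ matrices by $U_{\alpha,\tilde\alpha}=\int f_\alpha\,d\tilde P_1(\tilde\alpha)$ and $V_{\alpha,\tilde\alpha}=\int f'_\alpha\,d\tilde P_2(\tilde\alpha)$. Let $\Pi=\diag(\pi)$. For an event $E$ concerning $Y_{I_3}$, let $\Delta_E$ be diagonal with entries $P_3(\alpha)(E)$. Integrating $f_\alpha f'_{\alpha'}\mathbf 1_E$ under both models gives
\[
\Pi\Delta_E=U\tilde\Pi\tilde\Delta_EV^\top .
\]
The sure event gives $\Pi=U\tilde\Pi V^\top$. Comparing ranks, $\tilde K=K$ and $U,V$ are invertible. We record three consequences.

\begin{enumerate}
\item[(a)] We have $\Delta_EU=U\tilde\Delta_E$ and $\Delta_EV=V\tilde\Delta_E$ for all $E$. So $U_{\alpha,\tilde\alpha}=V_{\alpha,\tilde\alpha}=0$ unless $P_3(\alpha)=\tilde P_3(\tilde\alpha)$.
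\item[(b)] Integrating only $f'_\alpha$ gives $\pi_\alpha P_1(\alpha)=\sum_{\tilde\alpha}V_{\alpha,\tilde\alpha}\tilde\pi_{\tilde\alpha}\tilde P_1(\tilde\alpha)$. As $V\tilde\Pi$ is invertible, each $\tilde P_1(\tilde\alpha)$ lies in the span of the $P_1(\alpha)$. The same argument applies to $I_2$. Hence
\[
\tilde P_1(\tilde\alpha)=\sum_\alpha U_{\alpha,\tilde\alpha}P_1(\alpha),\qquad
\tilde P_2(\tilde\alpha)=\sum_\alpha V_{\alpha,\tilde\alpha}P_2(\alpha),
\]
and all columns of $U$ and $V$ sum to one.
\item[(c)] We have $V^\top\Pi^{-1}U=\tilde\Pi^{-1}$. So if column $\tilde\alpha$ of one of $U,V$ is supported on row $\alpha$, then row $\alpha$ of the other is supported on column $\tilde\alpha$.
\end{enumerate}

Say that $\tilde\alpha$ \emph{matches} $\alpha$ if $\tilde P_{[J]}(\tilde\alpha)=P_{[J]}(\alpha)$. By (a) and (b), this happens exactly when column $\tilde\alpha$ of both $U$ and $V$ is supported on row $\alpha$. In that case (c) shows that $\tilde\pi_{\tilde\alpha}=\pi_\alpha$, and that row $\alpha$ of both matrices vanishes outside column $\tilde\alpha$.

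\emph{Step 2: levels.}
Some term in the expansion of $\det U$ is nonzero. By (a) and Assumption \ref{ass}(b), the vectors $(\eta_j(\alpha))_{j\in I_3}$ therefore form the same multiset in both models. Choose a linear functional that separates the distinct points of this multiset. Let $h_k$ and $\tilde h_k$ be its values on column $k$ of $B$ and of $\tilde B$, restricted to $I_3$.

By (ii), $h_k\ne0$. Flips preserve (i)--(iii), so we may assume that all $h_k>0$ and $\tilde h_k\ge0$. The functional then attains its minimum on the multiset only once, at $\alpha=0$. It follows that all $\tilde h_k>0$, and that the competitor attains the minimum at $\tilde\alpha=0$.

Call $h\cdot\alpha$ the \emph{level} of $\alpha$, and $\tilde h\cdot\tilde\alpha$ that of $\tilde\alpha$. Each level contains equally many configurations in the two models. By (a), $U$ and $V$ vanish between different levels. In particular $0$ matches $0$, so the intercepts and dispersions agree.

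\emph{Step 3: induction over levels.}
Let $x$ run through the values of the $h_k$ and $\tilde h_k$ in increasing order. Assume that, after relabeling the competitor,
\[
S:=\{k:h_k<x\}=\{k:\tilde h_k<x\},
\]
and that $B$ and $\tilde B$ have the same $k$th column for $k\in S$. At the first value, $S$ is empty. Since the predictors are affine, every configuration supported on $S$ matches itself.

Let $T=\{k:h_k=x\}$ and $\tilde T=\{k:\tilde h_k=x\}$. A configuration of level $x$ is either supported on $S$, or is a unit vector indexed by $T$, respectively $\tilde T$. Hence $|T|=|\tilde T|$. By Step 1, for $k\in\tilde T$ the columns $e_k$ of $U$ and $V$ are supported on $\{e_l:l\in T\}$. In particular,
\[
\tilde P_1(e_k)=\sum_{l\in T'}U_{e_l,e_k}P_1(e_l)
\]
for a nonempty $T'\subseteq T$ on which the coefficients are nonzero.

Suppose that $|T'|\ge2$. By (i), this is the only relation among these $|T'|+1$ product measures, up to scale. By Lemma \ref{lem:circuit}, they vary in at most $|T'|-1$ coordinates. But the columns of $B$ indexed by $T'$ agree on $I_3$, by the choice of the functional. By (iii) and Assumption \ref{ass}(b), the measures vary in at least $|T'|$ coordinates, a contradiction.

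Thus column $e_k$ of $U$ is supported on a single row $e_{l(k)}$. Since $U$ is invertible, $k\mapsto l(k)$ is a bijection from $\tilde T$ to $T$. By (c), each row $e_{l(k)}$ of $V$ is supported on column $e_k$. So column $e_k$ of $V$ is also supported on row $e_{l(k)}$, and $e_k$ matches $e_{l(k)}$. Therefore column $k$ of $\tilde B$ equals column $l(k)$ of $B$. Relabeling completes the induction step.

At the end, $\tilde B=B$ and every configuration matches itself. Hence $\tilde\pi=\pi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
(a) Take one top variable with $n+3$ children $A_1,\dots,A_{n+3}$, all with positive slopes. Give each of $A_3,\dots,A_{n+3}$ its own $n+1$ pure observed children with slope one. Add $2n+1$ observed variables with log-odds $A_1+A_2$. Designate $n$ of these for $A_1$ and $n$ others for $A_2$, and designate $n$ children for every other latent variable. The hypotheses then hold.

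Let the success probabilities given the two top states be $(0.1,0.6)$ for $A_1$ and $(0.2,0.7)$ for $A_2$. Replace them by $(0.1,0.7)$ and $(0.2,0.6)$. The law of $(A_1+A_2,A_3,\dots,A_{n+3})$ is unchanged, and so is the law of $Y$. For the two variables that share children, the absolute differences of the success probabilities change from $\{0.5,0.5\}$ to $\{0.6,0.4\}$. Permutations and flips preserve these numbers, so the models are not equivalent.

(b) Some top variable $A_k^{(D)}$ has exactly two children, both pure. This pair is independent of the rest of its layer. Its law is determined by the two means and the covariance $p_k(1-p_k)x_1x_2$, where $x_i\ne0$ is the difference of the conditional success probabilities of child $i$. Keep $p_k$ and the means fixed, and replace $(x_1,x_2)$ by $(cx_1,x_2/c)$ for $c$ near one. This gives infinitely many DDEs with the same law of $Y$, whereas an equivalence class is finite.
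\end{proof}

\end{document}
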